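# Trading Bandwidth for Rounds in Federated Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated strongly convex-concave problems in dimension $d$ with arbitrarily heterogeneous clients. On ill-conditioned problems, cutting-plane methods need about $d$ communication rounds, each carrying one vector per client. We ask whether sending $Q$ vectors per round can divide the number of rounds by $Q$. We show that it can, all the way to $Q=\sqrt d$. Our protocol solves every bilinearly coupled problem, including every smooth strongly convex minimization problem, in $\tilde O(\sqrt d+d/Q)\log(1/\epsilon)$ rounds. The bound is independent of the heterogeneity and the number of clients, and is polylogarithmic in the condition number. Thus $\tilde O(\sqrt d)$ rounds are possible with essentially no increase in total communication. For nonlinear coupling we prove the same guarantee when the number of clients is polylogarithmic. The protocol follows a path of Gaussian distributions whose covariance is updated only through random low-rank sketches.

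**Table 1.** Communication under arbitrary heterogeneity, with noiseless gradients and logarithmic factors omitted.

| Algorithm | Problem class | Rounds | Total vectors per client |
|---|---|---|---|
| Minibatch Mirror-prox [14] | general | $\kappa$ | $\kappa$ |
| SCAFFOLD-Catalyst-S [10] | general | $\kappa$ | $\kappa$ |
| Cutting planes [12, 19] | general | $d$ | $d$ |
| Newton steps on universal barriers [15] | minimization | $\sqrt{nd}$ | $d\sqrt{nd}$ |
| **GaussPath-S** (Theorem 1) | bilinear coupling, minimization | $\sqrt d+d/Q$ | $d$ |
| **GaussPath-S** (Theorem 2) | general | $\sqrt{d'}+d'/Q$ | $d'$ |

**Table 2.** List of notations.

| Symbol | Meaning |
|---|---|
| $\mu,\ \beta,\ \kappa$ | Strong convex-concavity, smoothness, and $\beta/\mu$ |
| $n$ | Number of clients |
| $d,\ d'$ | $d_x+d_y$ and $d+n\min\{d_x,d_y\}$ |
| $Q$ | Vectors exchanged per client per round |
| $D$ | Bound on the initial distance to the solution |

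## 1 Introduction

In federated saddle point optimization, a server and $n$ clients solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{f(x,y):=\frac1n\sum_{i=1}^nf_i(x,y)\Big\},\tag{1}$$
where only client $i$ has access to $f_i$. The basic question is how much communication can be saved by computing more at the clients.

Hou, Thekumparampil, Fanti and Oh [10] showed that local steps help on (1) when the clients are similar. When the clients are unrelated, their guarantee returns to the $\tilde O(\kappa)$ rounds of Mirror-prox. Lower bounds confirm this rate for span-based methods in sufficiently high dimension [2]. Once $\kappa$ exceeds $d$, however, the method to beat is the cutting-plane method, with its $\tilde O(d)$ rounds.

Communication has two costs: the number of synchronizations and the amount of data sent. Second-order methods reduce the first at the expense of the second, since one Hessian is already as large as the whole transcript of a cutting-plane method. Our goal is to reduce the number of rounds to $\tilde O(\sqrt d)$ while sending, over the entire run, only polylogarithmically many Hessians' worth of data.

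We use local computation to average gradients over a shared Gaussian distribution. The server shrinks this Gaussian toward the solution, while reshaping it so that the averaged Hessian stays close to a multiple of its inverse covariance. An exact reshaping step is a full-rank matrix, which is too expensive to send. We replace it with a random sketch of rank $\tilde O(\sqrt d)$. The sketched and exact Gaussians can be far apart in total variation. Nevertheless, convexity forces them to give almost the same average gradient and Hessian.

### 1.1 Our Contributions

- We prove a linear speedup in bandwidth down to $\tilde O(\sqrt d)$ rounds, for bilinearly coupled problems with any number of arbitrary clients (Theorem 1). To our knowledge, this is new even for minimization.
- We extend the result to nonlinear coupling, with $d'$ in place of $d$ (Theorem 2).
- We develop two tools for Gaussian smoothing of convex functions: a Schatten-4 stability bound for the averaged Hessian (Lemma 4), and a bound on the effect of sketching the covariance (Lemmas 2 and 6).

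## 2 Related Work

Most guarantees for federated minimax optimization are dimension-free and polynomial in $\kappa$ or $1/\epsilon$ [10, 21]. Under second-order similarity $\delta$, the factor $\kappa$ improves to $1+\delta/\mu$ [2]. Arjevani and Shamir [1] studied minimization with free local computation and messages of about one vector. We use the same model but treat the message size as a parameter.

A second line of work counts total communication [9, 20]. The closest result is that of Ghadiri et al. [9], who use inverse maintenance to run an interior-point method with little communication. It applies to linear programs, which come with an explicit barrier. Our objectives have no such structure.

Gaussian smoothing is also the main tool in parallel convex optimization, a problem posed by Nemirovski [13]. See [4, 5, 8, 11]. These methods minimize Lipschitz functions in $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds, which does not improve on cutting planes when $\epsilon\le1/d$. Jambulapati, Sidford and Tian [11] proved that the smoothed Hessian is stable under small shifts. The first bound in our Lemma 4(a) is a version of their observation.

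We borrow two further ideas. The equations we track are, for minimization, the stationarity conditions of Gaussian variational approximation [16]. The hyperbolic cosine potential, and the idea of sampling about $\sqrt d$ components of each step, come from the stochastic central path method of Cohen, Lee and Song [6].

## 3 Preliminaries

Write $z=(x,y)$. The gradient mapping is $G(z)=(\nabla_xf(z),-\nabla_yf(z))$, and $G_i$ is defined likewise. The saddle point is $z^*$.

**Definition 1.** A function is *$\mu$-strongly convex-concave* if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It is *$\beta$-smooth* if each partial gradient is $\beta$-Lipschitz in each argument.

For such an $f$, the map $G$ is $\mu$-strongly monotone and $2\beta$-Lipschitz.

**Definition 2.** The function $f$ is *bilinearly coupled* if $f(x,y)=f^x(x)+y^\top Mx-f^y(y)$.

In that case
$$G(z)=\nabla\psi(z)+Kz,\qquad \psi(z)=f^x(x)+f^y(y),\qquad K=\begin{pmatrix}0&M^\top\\-M&0\end{pmatrix}.$$
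This class contains minimization ($d_y=0$), primal-dual formulations of linear prediction, and the problems used in the experiments of [10].

**Definition 3.** In a *round of bandwidth $Q$*, each client receives and sends at most $Q$ vectors in $\mathbb R^d$. Computation is not charged.

Our clients answer only one kind of request. For a Gaussian $X$ and an affine scalar weight $\omega$ chosen by the server, client $i$ returns $\mathbb E[\omega(X)G_i(X)]$. We call this a *Gaussian query*. By integration by parts, averaging the answers gives the server either $\mathbb EG(X)$ or the product of $\mathbb E\nabla G(X)$ with a chosen vector. The server also learns $K$ once, from $d_x+1$ gradient evaluations.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the operator, Frobenius and Schatten-$p$ norms.

## 4 Baselines

### 4.1 Mirror-prox and SCAFFOLD-Catalyst-S

Under arbitrary heterogeneity, both methods use $\tilde O(\kappa)$ rounds with $O(1)$ vectors per round. Their guarantees do not improve with $Q$.

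### 4.2 Cutting Planes

Each value $G(z)$ gives a halfspace containing $z^*$, and $\tilde O(d)$ such cuts suffice [12, 19]. Each query depends on the preceding cut, so these methods also leave extra bandwidth unused.

### 4.3 Interior-Point Methods

For minimization, each client can build a universal barrier for its own epigraph [15]. The sum of these barriers has parameter $O(nd)$. This gives $\tilde O(\sqrt{nd})$ Newton steps, and a direct implementation sends a Hessian at each one.

## 5 GaussPath-S

The protocol runs in epochs. At the start of an epoch, we translate and rescale so that the current point is $0$, $\mu=1$ and $\|G(0)\|=1$. Then $\|z^*\|\le1$. The output of the epoch replaces the current point if its gradient mapping has smaller norm.

A *state* is a triple $(z,A,\theta)$, consisting of a Gaussian $\mathcal N(z,AA^\top)$ and a temperature $\theta>0$. In the coordinates of the state, define
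$$\varphi(w)=\theta^{-1}\psi(z+Aw),\qquad F(w)=\theta^{-1}A^\top G(z+Aw),\qquad K'=\theta^{-1}A^\top KA.$$
For $X\sim\mathcal N(u,\Sigma)$, let
$$b(u,\Sigma)=\mathbb EF(X),\qquad H(u,\Sigma)=\mathbb E\nabla^2\varphi(X).$$
We keep $b(0,I)\approx0$ and $H_0:=H(0,I)\approx I$. The second condition is measured by
$$Y=H_0-I,\qquad C=\cosh(\lambda Y),\qquad S=\sinh(\lambda Y),\qquad\Psi=\operatorname{tr}C.$$

Let $L=\log(dκ)$. For absolute constants $1\ll c_1\ll c_2$, set
$$\lambda=\lceil600L\rceil,\quad\rho=L^{-c_1},\quad k=\lceil\sqrt d\,L^{c_2}\rceil,\quad\Psi_{\max}=(d\kappa)^5,\quad J=\lceil\log_2(k\Psi_{\max})\rceil+1.$$

The algorithm uses three ingredients.

**Centering.** $\mathrm{Center}(\Sigma,u)$ performs $O(L)$ updates $u\leftarrow u-(I+K')^{-1}b(u,\Sigma)$.

**Bands.** For $m=\lambda^2$, $0\le j\le m$ and $s=\pm1$, let
$$q_{j,s}(x)=\frac{e^{s\lambda x/2}}{\sqrt2}\binom mj^{1/2}\cos^j\!\Big(x+\frac\pi4\Big)\sin^{m-j}\!\Big(x+\frac\pi4\Big).$$
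By the binomial theorem, $\sum_{j,s}s\,q_{j,s}(x)^2=\sinh(\lambda x)$.

**Scores.** Let $p$ be the Taylor polynomial of $\cosh(\lambda x)$ of degree $O(L)$. The score of a state with deviation $Y'$ is
$$\operatorname{avg}_g\,g^\top p(Y')g+2\rho^2\big(\operatorname{avg}_g\|p(Y')g\|^2\big)^{1/2},$$
where the averages are over $O(L/\rho^4)$ fresh standard Gaussian vectors.

---

**Algorithm 1.** One epoch of GaussPath-S

1. Add $\frac12d\kappa^2(\|z\|-1)_+^2$ to $\psi$. This leaves $z^*$ unchanged, and the server accounts for the term itself.
2. Set $z=0$, $A=d\kappa I$ and $\theta=\kappa(d\kappa)^3$. Then set $z\leftarrow A\,\mathrm{Center}(I,0)$.
3. Repeat $T=O(kL)$ times:
   - **Sketch.** For each $(j,s)$, compute $k$ vectors $\xi=q_{j,s}(Y)g$ from independent $g\sim\mathcal N(0,I)$. Set $Z=\frac1k\sum s\,\xi\xi^\top$ and broadcast the vectors $A\xi$.
   - **Form candidates.** For $i=kJ-1,\dots,0$, in $J$ parallel batches of size $k$, set
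   $$\Sigma^{(i)}=I-2\cdot2^{-i/k}Z,\qquad u^{(i)}=\mathrm{Center}(\Sigma^{(i)},2u^{(i+k)}).$$
   Here $u^{(i)}=0$ for $i\ge kJ$. Discard $i$ if $\|\Sigma^{(i)}-I\|>1/4$, if $i+k$ was discarded, or if $\|b(u^{(i)},\Sigma^{(i)})\|>\eta$. The tolerance $\eta$ is a sufficiently small inverse power of $d\kappa$.
   - **Select.** Move to the surviving state $(z+Au^{(i)},A(\Sigma^{(i)})^{1/2},\theta)$ with the lowest score. If none survives, end the epoch.
   - **Cool.** Set $\theta\leftarrow\theta/(1+1/k)$.
4. Return $z$.

---

**Theorem 1.** *Let $f$ be $\beta$-smooth, $\mu$-strongly convex-concave and bilinearly coupled, and let the $f_i$ be smooth. For every $Q\ge1$, GaussPath-S returns $z'$ with $\mathbb E\|z'-z^*\|^2\le\epsilon$ after*
$$\tilde O\Big(\sqrt d+\frac dQ\Big)\log\Big(2+\frac{D^2}\epsilon\Big)$$
*rounds of bandwidth $Q$. Each client exchanges $\tilde O(d)\log(2+D^2/\epsilon)$ vectors in total. Here $\tilde O$ hides only a fixed power of $\log(2d\kappa)$.*

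**Proof Sketch.** Cooling increases $\Psi$ by a relative amount of about $\lambda/k$. To compensate, move the covariance in the direction $-S$ while keeping $b=0$. By convexity, the first-order decrease of $\Psi$ grows with the curvature met along this path. The same curvature controls the Schatten-4 change in $H$, and hence the second-order increase. So some step size gains about $\lambda\rho\|C\|_F\ge\lambda\rho\Psi/\sqrt d$, even if high curvature forces the step to be short.

Replacing $S$ with $Z$ perturbs $H$ by a random matrix whose mean and second moment have norm $\tilde O(1/k)$. This costs $\tilde O(\Psi/k)$, which is less than the gain. Thus $\tilde O(\sqrt d)$ iterations suffice, each using $\tilde O(\sqrt d)$ vectors. The full proof is in Appendix A.

We can now compare with Table 1. At $Q=1$, Theorem 1 matches cutting planes. At $Q=\sqrt d$, it uses a factor $\sqrt d$ fewer rounds with the same total communication, up to logarithms. At that bandwidth it also uses fewer rounds than Mirror-prox whenever $\kappa$ exceeds $\sqrt d$ by a polylogarithmic factor.

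**Theorem 2.** *Let every $f_i$ be $\beta$-smooth and $\mu$-strongly convex-concave, with arbitrary coupling. Then the conclusions of Theorem 1 hold with $d$ replaced by $d'=d+n\min\{d_x,d_y\}$ in the bounds. Messages are still vectors in $\mathbb R^d$.*

**Remark 1 (Lower bounds).** We prove no new lower bound, but both terms have known counterparts. On a quadratic, a Gaussian query is a matrix-vector product. At polynomial condition number and accuracy, $\tilde\Omega(d)$ such products are necessary [3], which matches $d/Q$. For Lipschitz convex minimization, polynomially many gradient evaluations per round still require $\tilde\Omega(\sqrt d)$ rounds [4, Theorem 1]. Neither result covers protocols with arbitrary messages.

**Remark 2 (Scope).** The theorems count exact real vectors and do not charge for the Gaussian averages, which a client would estimate by sampling its own gradients. The logarithmic factors are large, and we make no claim of practical efficiency.

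## 6 Conclusion

For bilinearly coupled problems, extra bandwidth can be converted into fewer rounds at essentially no loss, down to $\tilde O(\sqrt d)$ rounds, however heterogeneous the clients are.

We have not removed the dependence on $n$ for nonlinear coupling. The obstacle is Lemma 4(b). With a coupling such as $y\|x\|^2$, moving $y$ shifts every eigenvalue of the $x$-Hessian without meeting any curvature. We also leave open whether the same tradeoff is possible with only $\tilde O(d)$ gradient evaluations per client.

## A Bilinear Coupling: Proof of Theorem 1

By increasing $\beta$, we may assume that $d\kappa$ exceeds any fixed constant. We use the following conventions.

- $a\lesssim a'$ means $a\le L^{O(1)}a'$, with an exponent independent of $c_1$ and $c_2$.
- "Poly" means $(d\kappa)^{O(1)}$.
- "Negligible" means at most $(d\kappa)^{-c}$, for a constant $c$ as large as we need. Increasing $c$ changes only the constants in iteration counts and polynomial degrees. The tolerance $\eta$ is negligible.
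- $\alpha=\sqrt d/k$. We fix the radius $r=L^{-O(1)}$ of Lemma 5 first, then $c_1$, then $c_2$. In this way $r/\rho$ and $\rho^4/\alpha$ exceed every hidden factor.

Throughout, $\psi$ and $G$ include the term added in Step 1. Thus $I\preceq\nabla^2\psi\preceq\kappa'I$ almost everywhere, where $\kappa'=\kappa+d\kappa^2$. Averaging this inequality shows that every state with $\|Y\|\le1/2$ satisfies
$$\frac I{2\kappa'}\preceq\frac{A^\top A}\theta\preceq2I,\qquad\text{and hence}\qquad\frac I{2\kappa'}\preceq\nabla^2\varphi\preceq2\kappa'I.\tag{2}$$
In particular, $b(\cdot,\Sigma)$ is strongly monotone and has a unique zero.

A state is *valid* if $\|b(0,I)\|\le2\eta$ and $\Psi\le\Psi_{\max}$. A valid state has $\|Y\|\le\lambda^{-1}\log(2\Psi_{\max})\le1/100$. Put $\nu=\|C\|_F$, so that
$$\sqrt d\le\nu\le\Psi\le\sqrt d\,\nu.$$

For $X\sim\mathcal N(u,\Sigma)$, let $\gamma=\Sigma^{-1}(X-u)$ and $\bar\varphi(u,\Sigma)=\mathbb E\varphi(X)$. For a vector $v$, let $\partial_v$ be the derivative along $u+tv$. For a symmetric matrix $B$, let $\partial_B$ be the derivative along $\Sigma+2tB$. The heat equation gives $\partial_B=\langle B,\nabla_u^2\rangle$ on Gaussian averages.

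We identify the pair $V=(v,B)$ with the random vector $v+B\gamma$, and write
$$\partial_V=\partial_v+\partial_B,\qquad h_V=\mathbb E\langle V,\nabla^2\varphi(X)V\rangle,\qquad h_B=h_{(0,B)}.$$
For any function $a$ of polynomial growth, integration by parts gives $\mathbb E[\gamma_ia(X)]=\partial_i\mathbb Ea(X)$ and $\mathbb E[\gamma_i\gamma_ja(X)]=(\partial_i\partial_j+\Sigma^{-1}_{ij})\mathbb Ea(X)$. So for $V'=(v',B')$,
$$\mathbb E\langle V',\nabla^2\varphi\,V\rangle=\partial_V\partial_{V'}\bar\varphi+\operatorname{tr}(B'HB\Sigma^{-1}).\tag{3}$$

### A.1 The Exact Step

Fix a valid state. Let $B=-S/\nu$ and $\Sigma_t=I+2tB$, and note that $\|B\|_F^2=1-d/\nu^2$. Let $u(t)$ be the zero of $b(\cdot,\Sigma_t)$. It is smooth by the implicit function theorem, and $u(0)$ is negligible by Lemma 5.

Along this path, define
$$V=(u'(t),B),\qquad h(t)=h_V,\qquad\ell(t)=t+\int_0^th,\qquad\Delta_t=H(u(t),\Sigma_t)-H(u(0),I).$$
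Let $t_*\le\rho$ be the time at which $\ell(t_*)=\rho$.

**Lemma 1.** *For $0\le t\le t_*$:*

1. $h(t)\lesssim\sqrt d$ *and* $\|u'(t)\|\lesssim d^{1/4}$;
2. $\|\Delta_t\|_4\lesssim\rho$;
3. $\|u(t)-2u(t/2)+u(0)\|\lesssim\rho^2$;
4. $\langle S,\Delta_t\rangle+\langle SH_0,2tB\rangle\le-\frac12\nu\ell(t)+\frac12\rho\sqrt d$.

*Proof.* As long as $H\preceq2I$ along the path, Lemma 4(b) gives
$$\|\Delta_t\|_4\lesssim\int_0^t(\sqrt h+1)\le\Big(t\int_0^th\Big)^{1/2}+t\le2\rho.$$
By continuity, $\|H-I\|\le1/16$ on all of $[0,t_*]$. This proves 2.

Write $v=u'$. Differentiating $b=0$ and using (3) gives
$$\partial_V\nabla\bar\varphi=\mathbb E[\nabla^2\varphi\,V]=-K'v.$$
Since $K'$ is skew-symmetric,
$$\partial_V\partial_v\bar\varphi=\mathbb E\langle v,\nabla^2\varphi\,V\rangle=0.\tag{4}$$
Hence $h=\mathbb E\langle B\gamma,\nabla^2\varphi\,V\rangle\le\sqrt{h_Bh}$. Lemma 4(a) now gives $h\le h_B\lesssim\sqrt d$. Also $v^\top Hv\le2h+2h_B$. This proves 1.

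Differentiating $b=0$ twice gives $(H+K')u''=-\partial_V^2b$, with $V$ held fixed on the right. Since $\|(H+K')^{-1}\|\le2$, Lemma 4(c) yields $\|u''\|\lesssim h+1$. Integrating twice proves 3.

Finally, (3) and (4) give
$$\frac d{dt}\langle B,H\rangle=\partial_V\partial_B\bar\varphi=\partial_V^2\bar\varphi=h-\operatorname{tr}(BHB\Sigma_t^{-1})\ge h-\tfrac54\|B\|_F^2.$$
Moreover, $2\operatorname{tr}(B^2H_0)\ge\frac74\|B\|_F^2$. As $S=-\nu B$, the left side of 4 is at most
$$-\nu\int_0^th-\frac{\nu t}2\Big(1-\frac d{\nu^2}\Big)\le-\frac{\nu\ell(t)}2+\frac{\rho\sqrt d}2.\qquad\square$$

### A.2 The Sketched Step

Let $\tilde\Sigma_t=I-(2t/\nu)Z$. Its mean is $\Sigma_t$.

We analyze $Z$ as if each $q_{j,s}(Y)$ were applied exactly. The approximation in Lemma 8 changes $Z$ by a negligible amount, except with negligible probability. By Lemma 4(a), its effect on $b$ and $H$ is negligible too.

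**Lemma 2.** *Fix $t\le t_*$. There are random matrices $N,\Xi$ and a random vector $\chi$, all bounded by poly, with the following properties. Except with negligible probability,*
$$\tilde\Sigma_t=\Sigma_t+N,\qquad H(u(t),\tilde\Sigma_t)=H(u(t),\Sigma_t)+\Xi,\qquad b(u(t),\tilde\Sigma_t)=\chi,$$
*and $\|N\|+\|\Xi\|+\|\chi\|\lesssim\sqrt\alpha$. Furthermore,*
$$\|\mathbb EN\|+\|\mathbb E\Xi\|+\|\mathbb EN^2\|+\|\mathbb E\Xi^2\|+\mathbb E\|\chi\|^2\lesssim1/k.$$

*Proof.* The difference $\tilde\Sigma_t-\Sigma_t$ is a sum of $2(m+1)k\lesssim k$ independent terms $\pm(\xi\xi^\top-P)$. After rescaling, $\xi\sim\mathcal N(0,P)$ with $P=\frac{2t}{\nu k}q_{j,s}(Y)^2$. By Lemma 8,
$$\|P\|\operatorname{tr}P\le4e\rho^2/k^2\le k^{-2}.$$

Add these terms one at a time, keeping the mean at $u(t)$. Use the truncated increments of Lemma 6. Stop after the first atypical $\xi$, or once $\|\Sigma-I\|$ or $\|H-I\|$ exceeds $1/8$. Let $N,\Xi,\chi$ be the total changes in $\Sigma,H,b$.

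By Lemma 6, the conditional means of the increments sum to $\lesssim1/k$ for $\Sigma$ and $H$. For $b$ they sum to $\lesssim d^{1/4}/k\le k^{-1/2}$. The remaining martingales have increments $\lesssim\alpha$ and predictable quadratic variation $\lesssim1/k$. This gives the moment bounds.

Matrix Freedman, applied to the symmetric dilation in the case of $b$, shows that all partial sums are $\lesssim k^{-1/2}+\alpha\lesssim\sqrt\alpha$, except with negligible probability. In particular, the process stops early only with negligible probability. $\square$

### A.3 One Iteration

**Lemma 3.** *Let $c=\lambda\rho/(16\sqrt d)$, and start an iteration from a valid state. There is an event $\mathcal E$, whose complement has negligible probability, on which the iteration produces a state with $\|b(0,I)\|\le2\eta$. Its potential $\Psi^+$ satisfies*
$$\mathbb E[\Psi^+\mathbf 1_{\mathcal E}]\le(1-c)\Psi+16dc.$$

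*Proof.* We exhibit one good candidate and then compare the selected candidate with it.

*A good step size.* Candidate $i$ has covariance $\tilde\Sigma_t$ with $t=\nu2^{-i/k}$. Lemma 1 gives $\ell'\lesssim\sqrt d$, so $t_*\ge2/k$. Since $1\le\nu\le\Psi_{\max}$, the grid contains a value $t\in[2^{-1/k}t_*,t_*]$. For this value, $\rho-\ell(t)\lesssim\rho\alpha$, so $\ell(t)\ge\rho/2$. Note that $t$ depends on the state but not on $Z$.

Let $\mathcal E$ be the event that Lemma 2 holds at all grid times $t,t/2,t/4,\dots$, and that all scores satisfy Lemma 8.

*This candidate survives.* At each of these times $t'$, Lemma 5 shows that the zero $\tilde u(t')$ of $b(\cdot,\tilde\Sigma_{t'})$ satisfies $\|\tilde u(t')-u(t')\|\lesssim\sqrt\alpha$. The smallest time is at most $1/k$, so there Lemma 1 gives $\|\tilde u(t')\|\lesssim\sqrt\alpha$. At each later time it gives
$$\|\tilde u(t')-2\tilde u(t'/2)\|\lesssim\rho^2+\sqrt\alpha.$$
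By induction, each of these calls to Center starts within $r$ of its target and converges to negligible error.

*Its potential is small.* Up to negligible terms, the covariance and averaged Hessian of this candidate are $I+W$ and $H_0+\Delta$, where
$$W=2tB+N,\qquad\Delta=\Delta_t+\Xi+\Xi'.$$
Here $\Xi'$ is caused by moving the mean from $u(t)$ to $\tilde u(t)$. That move has length at most $2\|\chi\|$, so Lemma 4(b) gives $\|\Xi'\|_4\lesssim\|\chi\|$.

We apply Lemma 7, writing $|U|^2=\operatorname{tr}(CU^2)\le\nu\|U\|_4^2$. By Lemmas 1 and 2, the terms are bounded as follows. Restricting expectations to $\mathcal E$ changes them negligibly.

- The first-order terms of the exact step total at most $-\nu\rho/4+\rho\sqrt d/2$.
- Its second-order terms satisfy $|\Delta_t|^2+|2tB|^2\lesssim\nu\rho^2$.
- The expected first- and second-order terms of $N$ and $\Xi$ are $\lesssim\Psi/k\le\alpha\nu$.
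- Since $\|S\|_{4/3}\le d^{1/4}\nu$, we have $\mathbb E|\langle S,\Xi'\rangle|\lesssim d^{1/4}\nu/\sqrt k=\sqrt\alpha\,\nu$. Also $\mathbb E|\Xi'|^2\lesssim\nu/k$.

*The selected candidate is almost as good.* By Lemma 7, the deviation of the good candidate is within $1/\lambda$ of $Y$. Weyl's inequality and Lemma 8 then show that its score exceeds its potential by at most $4e\rho^2\nu$. They also show that this score is at most $3\Psi_{\max}<p(1)$.

The selected candidate has no larger score, so its deviation has norm at most $1$. Its potential $\Psi'$ is therefore at most its score plus a negligible amount. Summing the bounds and using $\nu\ge\Psi/\sqrt d$ gives
$$\mathbb E[\Psi'\mathbf 1_{\mathcal E}]\le\Psi-\frac{\lambda\rho\nu}8+\frac{\lambda\rho\sqrt d}2\le(1-2c)\Psi+8dc.$$

Cooling multiplies $H_0$ and $b$ by $1+1/k$. So it multiplies the potential by at most $e^{2\lambda/k}\le1+c$, which gives the claimed inequality. In the new coordinates, the residual is at most $(1+1/k)\sqrt{5/4}\,\eta\le2\eta$. $\square$

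### A.4 Completing the Proof

**Initialization.** Let $R=d\kappa$. The Hessian of $\frac12(\|z\|-1)_+^2$ lies between $(1-1/\|z\|)_+I$ and $I$. Before centering in Step 2, we therefore have
$$\|Y\|\le\mathbb E\min\{1,1/(R\|g\|)\}+1/R\le3R^{-1/2}.$$
The gradient of the added term has mean zero, so
$$\|b(0,I)\|\le\frac{1+2\kappa R\sqrt d}{\kappa R^2}\le3R^{-1/2}.$$
By Lemmas 4(a) and 5, centering produces a valid state with $\|Y\|\le1/\lambda$, and hence $\Psi\le2d$.

**Validity.** By Lemma 3 and induction, the expected potential after each iteration, restricted to the event of no earlier failure, is at most $16d$. By Markov's inequality, the probability of ever losing validity is at most $16dT/\Psi_{\max}$ plus a negligible amount. This is less than $1/2$.

**Accuracy.** In a valid state, (2) gives $\|\mathbb EG(z+Ag)\|\le\sqrt{2\kappa'\theta}$ and $\mathbb E\|Ag\|\le\sqrt{2d\theta}$. Hence
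$$\|z-z^*\|\le\|G(z)\|\le5\kappa'\sqrt{d\theta}.$$
After $T=O(kL)$ iterations this is at most $1/(4\kappa)$. The original gradient mapping then has norm at most $1/2$.

Thus each epoch halves $\|G\|$ with probability at least $1/2$ and never increases it. So $\mathbb E\|G\|^2$ contracts by a factor $5/8$ per epoch. In the original units, $\|G\|\le2\beta D$ initially, and $\|z-z^*\|\le\|G(z)\|/\mu$ always. Therefore $O(\log(2+\kappa^2D^2/\epsilon))$ epochs suffice.

**Communication.** Clients reconstruct every covariance from the broadcast vectors $A\xi$ and the candidate index. A product with $Y$, a product with the deviation of a candidate, and an evaluation of $b$ each cost one Gaussian query. The sketch applies polynomials of degree $O(\lambda^2)$ to $\tilde O(k)$ vectors. Centering and scoring use $\tilde O(1)$ queries for each of the $kJ$ candidates.

An iteration therefore consists of $\tilde O(1)$ sequential batches of $\tilde O(\sqrt d)$ vectors, and takes $\tilde O(1+\sqrt d/Q)$ rounds. There are $\tilde O(\sqrt d)$ iterations per epoch. Learning $K$ costs another $O(d)$ vectors, sent in one batch. This proves Theorem 1. $\square$

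## B General Coupling: Proof of Theorem 2

By exchanging the players and rescaling, assume $d_y\le d_x$ and $\mu=1$. Let $\hat f_i=f_i+\frac14\|y\|^2$. Its gradient mapping $\hat G_i$ is $\frac12$-strongly monotone and $3\kappa$-Lipschitz. Client $i$ forms the partial conjugate
$$\psi_i(x,w)=\max_y\{\hat f_i(x,y)-\langle w,y\rangle\}.$$
At $w=\nabla_y\hat f_i(x,y)$, its gradient is $(\nabla_x\hat f_i(x,y),-y)$.

Take two such points, and let $\delta$ denote the difference between them. Then
$$\langle\delta\nabla\psi_i,\delta(x,w)\rangle=\langle\delta\hat G_i,\delta z\rangle\ge\tfrac12\|\delta z\|^2,\qquad\max\{\|\delta(x,w)\|,\|\delta\nabla\psi_i\|\}\le4\kappa\|\delta z\|.$$
So $\psi_i$ is $(32\kappa^2)^{-1}$-strongly convex and $32\kappa^2$-smooth.

Now consider
$$\min_{x,w_1,\dots,w_n}\max_y\ \frac1n\sum_i\Big[\psi_i(x,w_i)+\langle w_i,y\rangle-\tfrac14\|y\|^2\Big].$$
This problem is bilinearly coupled, has dimension $d'$, and has condition number polynomial in $n\kappa$. Minimizing over the $w_i$ recovers $f$. Its saddle point therefore consists of $z^*$ and $w_i^*=\nabla_y\hat f_i(z^*)$.

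Start from the initial point $z^0$ together with $w_i=\nabla_y\hat f_i(z^0)$. This is within $4\kappa\sqrt n\,D$ of the saddle point. Apply Theorem 1.

The objective of client $i$ depends only on the coordinates $(x,w_i,y)$, of which there are at most $2d$. To answer a Gaussian query, the client needs only the marginal law of those coordinates and the corresponding part of the query vector. Its answer is supported on the same coordinates. Every vector it exchanges thus fits into two vectors in $\mathbb R^d$. $\square$

## C Technical Lemmas

We use the following standard inequalities. All matrices in this list are symmetric.

- **Hypercontractivity.** A degree-$j$ polynomial $q$ of a Gaussian has $\|q\|_{L^a}\le(a-1)^{j/2}\|q\|_{L^2}$ for $a\ge2$.
- **Quadratic forms** [7]. For $g\sim\mathcal N(0,I)$, with probability at least $1-2e^{-x}$, we have $|g^\top Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|x$.
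- **Gaussian series** [18]. If $\|\sum M_a^2\|\le\sigma^2$, then $\Pr(\|\sum g_aM_a\|\ge x)\le2de^{-x^2/(2\sigma^2)}$.
- **Matrix Freedman** [17]. Suppose a matrix martingale has increments of norm at most $R$ and predictable quadratic variation of norm at most $\sigma^2$. The probability that its norm ever reaches $x$ is at most $2d\exp\big(-\frac{x^2/2}{\sigma^2+Rx/3}\big)$.
- **Golden–Thompson.** $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$.
- **Markov's polynomial inequality.** On $[-R,R]$, a degree-$j$ polynomial satisfies $\sup|q'|\le(j^2/R)\sup|q|$.

### C.1 Derivatives of Gaussian Averages

In Lemmas 4–6 we assume (2). Call $(u,\Sigma)$ *regular* if $\frac12I\preceq\Sigma\preceq2I$ and $H(u,\Sigma)\preceq2I$.

**Lemma 4.** *At a regular point, for every unit vector $w$ and every $V=(v,B)$:*

*(a)* $\|\partial_wH\|\lesssim1$, $\ \|\partial_BH\|\lesssim\|B\|_F$, $\ \|\partial_B^2H\|\lesssim\|B\|_F^2$, $\ \|\partial_Bb\|\lesssim\|B\|_1$, *and* $h_B\lesssim\|B\|_1\|B\|_F$.

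*(b)* $\|\partial_VH\|_4\lesssim\sqrt{h_V}+\|B\|_F$.

*(c)* $\|\partial_B^2b\|\lesssim d^{1/4}\|B\|_F^2$. *If $\|B\|_F\le1$ and $\|v\|\le d\kappa$, then* $\|\partial_V^2b\|\lesssim h_V+1$.

*(d) Let $\xi',\xi''\sim\mathcal N(0,P)$ be independent, and let $\Gamma$ be $b$ or $Hw$. Then* $\mathbb E\|\partial_{\xi'}\partial_{\xi''}\Gamma\|^2\lesssim\|P\|\operatorname{tr}P$.

*Proof.* Let $U\ge0$ be a random variable with $\mathbb EU\le a$ and $\|U\|_{L^2}\le\mathrm{poly}\cdot a$. Hölder's inequality with exponent $n_0=\lceil L\rceil$ gives
$$\mathbb E[|q|U]\le\|q\|_{L^{n_0}}(\mathbb EU)^{1-2/n_0}\|U\|_{L^2}^{2/n_0}=O(a)\,\|q\|_{L^{n_0}}.\tag{5}$$
By (2), this applies to $U=\langle M,\nabla^2\varphi\rangle$ with $a=2\operatorname{tr}M$, for every $M\succeq0$. For Gaussian polynomials of bounded degree, $\|q\|_{L^{n_0}}\lesssim\|q\|_{L^2}$.

(a) The operators $\partial_w,\partial_B,\partial_B^2$ multiply the Gaussian density by Hermite polynomials of degrees $1,2,4$. Their $L^2$ norms are $O(1)$, $O(\|B\|_F)$ and $O(\|B\|_F^2)$. Applying (5) with rank-one $M$ gives the first three bounds. The fourth follows from $\langle w,\partial_Bb\rangle=\langle B,\partial_wH\rangle$. The fifth follows from (3), which gives $h_B=\langle B,\partial_BH\rangle+\operatorname{tr}(BHB\Sigma^{-1})$.

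(b) Let $\Pi$ be any orthogonal projection of rank $j$. By (3), Cauchy–Schwarz and (a),
$$|\langle\Pi,\partial_VH\rangle|\le\sqrt{h_\Pi h_V}+4\sqrt j\,\|B\|_F\lesssim j^{3/4}\big(\sqrt{h_V}+\|B\|_F\big).$$
So the $j$th largest positive eigenvalue of $\pm\partial_VH$ is $\lesssim j^{-1/4}(\sqrt{h_V}+\|B\|_F)$. Summing fourth powers loses a factor $O(L)$.

(c) By (3), $\langle w,\partial_Bb\rangle=\mathbb E\langle w,\nabla^2\varphi\,B\gamma\rangle$. Differentiating again gives
$$\langle w,\partial_B^2b\rangle=\mathbb E\big[q\langle w,\nabla^2\varphi\,B\gamma\rangle\big]-2\,\mathbb E\langle w,\nabla^2\varphi\,B'\gamma\rangle,$$
where $q=\gamma^\top B\gamma-\operatorname{tr}(B\Sigma^{-1})$ and $B'=B\Sigma^{-1}B$. By Cauchy–Schwarz, (5) and (a), this is
$$\lesssim\|B\|_F\sqrt{h_B}+\sqrt{h_{B'}}\lesssim d^{1/4}\|B\|_F^2.$$

For the second claim, (3) gives
$$\langle w,\partial_V^2b\rangle=\partial_wh_V-\operatorname{tr}(B\,\partial_wH\,B\Sigma^{-1}).$$
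The trace is $\lesssim1$ by (a). By (5) and Cauchy–Schwarz,
$$|\partial_wh_V|=\big|\mathbb E[\langle w,\gamma\rangle\langle V,\nabla^2\varphi\,V\rangle]-2\,\mathbb E\langle B\Sigma^{-1}w,\nabla^2\varphi\,V\rangle\big|\lesssim h_V+1.$$

(d) Let $T_a=P^{1/2}(\partial_aH)P^{1/2}$ if $\Gamma=b$, and $T_a=P^{1/2}(\partial_a\partial_wH)P^{1/2}$ if $\Gamma=Hw$. The derivatives of $\bar\varphi$ are symmetric tensors, so the quantity to bound is $\Theta=\sum_a\|T_a\|_F^2$.

Write $T[y]=\sum_ay_aT_a$ and $\Phi=P^{1/2}\nabla^2\varphi\,P^{1/2}\succeq0$. Integration by parts gives, in the two cases,
$$\Theta=\mathbb E\langle\Phi,T[\gamma]\rangle\qquad\text{or}\qquad\Theta=\mathbb E\big\langle\Phi,\ \langle w,\gamma\rangle T[\gamma]-T[\Sigma^{-1}w]\big\rangle.$$

For $\tau>0$, put $\Lambda=\tau I+\tau^{-1}\sum_aT_a^2$ and $M_a=\Lambda^{-1/2}T_a\Lambda^{-1/2}$. Since $\Lambda^{-1}\preceq\tau^{-1}I$, we have $\sum_aM_a^2\preceq I$. By the Gaussian series bound, the matrix paired with $\Phi$ above is therefore at most $q\Lambda$, for a scalar random variable $q\ge0$ with $\|q\|_{L^{n_0}}\lesssim1$. Now (5) gives
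$$\Theta\le\mathbb E[q\langle\Phi,\Lambda\rangle]\lesssim\operatorname{tr}(P\Lambda)\le\tau\operatorname{tr}P+\|P\|\Theta/\tau.$$
Choose $\tau=L^{O(1)}\|P\|$ large enough to absorb the last term into the left side. $\square$

### C.2 Centering

**Lemma 5.** *There is $r=L^{-O(1)}$ with the following properties. Suppose $\|\Sigma-I\|\le1/4$ and $\|H(u,\Sigma)-I\|\le1/8$.*

1. *If $\|u'-u\|+\|\Sigma'-\Sigma\|_F\le4r$, then $(u',\Sigma')$ is regular and $\|H(u',\Sigma')-I\|\le1/4$.*
2. *If $\|b(u,\Sigma)\|\le r$, then the zero $\bar u$ of $b(\cdot,\Sigma)$ satisfies $\|\bar u-u\|\le2\|b(u,\Sigma)\|$. From any point within $r$ of $\bar u$, each update of Center divides the distance to $\bar u$ by at least $4$.*

*Proof.* For 1, integrate Lemma 4(a) along the segment. Regularity persists by continuity.

For 2, the update map has Jacobian $(I+K')^{-1}(I-H)$, and $\|(I+K')^{-1}\|\le1$. So it is a $\frac14$-contraction on the ball of radius $4r$ around $u$. It moves $u$ by at most $\|b(u,\Sigma)\|$, and hence maps the ball of radius $2\|b(u,\Sigma)\|$ into itself. Both claims follow. $\square$

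### C.3 One Rank-One Update

**Lemma 6.** *Suppose $\|\Sigma-I\|\le1/8$ and $\|H(u,\Sigma)-I\|\le1/8$. Let $s=\pm1$ and $\xi\sim\mathcal N(0,P)$, where $\|P\|\operatorname{tr}P\le k^{-2}$. Call $\xi$ typical if $\|\xi\|^2\le L^2\alpha$.*

*Let $\delta\Sigma=s(\xi\xi^\top-P)$, and let $\delta H$ and $\delta b$ be the resulting changes in $H$ and $b$. Set all three to zero if $\xi$ is atypical, an event of negligible probability. Then all three have norm $\lesssim\alpha$, and*
$$\|\mathbb E\,\delta\Sigma\|+\|\mathbb E\,\delta H\|+\|\mathbb E(\delta\Sigma)^2\|+\|\mathbb E(\delta H)^2\|+\mathbb E\|\delta b\|^2\lesssim k^{-2},\qquad\|\mathbb E\,\delta b\|\lesssim d^{1/4}k^{-2}.$$

*Proof.* The hypothesis gives $\|P\|_F\le1/k$ and $\operatorname{tr}P\le\alpha$. So $\xi$ is typical except with negligible probability. The norm bounds follow from Lemmas 4(a) and 5. The moment bounds for $\delta\Sigma$ follow from $\mathbb E(\xi\xi^\top-P)^2=P^2+P\operatorname{tr}P$.

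Let $\Gamma$ be $b$, or $Hw$ for a fixed unit vector $w$. Put $\Sigma'=\Sigma-sP$. We first express a rank-one change of covariance, of either sign, as an average of shifts of the mean.

*Reduction to shifts.* Fix a typical $\xi$, and let $\sigma^2=\xi^\top\Sigma'^{-1}\xi\lesssim\alpha$. Expanding the Gaussian density ratios in Hermite polynomials gives
$$\Gamma(u+\zeta\xi,\Sigma')=\sum_{j\ge0}\omega_j\zeta^j,\qquad\Gamma(u,\Sigma'+s\xi\xi^\top)=\sum_{j\ge0}s^j(2j-1)!!\,\omega_{2j}.$$
By Cauchy–Schwarz and (2), $\|\omega_j\|\le\mathrm{poly}\cdot\sigma^j/\sqrt{j!}$ for $j\ge1$.

Truncate both series at a sufficiently large degree $j_0=O(L)$. Since $j_0^2\sigma\le1/2$, both tails are negligible, uniformly for $|\zeta|\le j_0^2$.

On polynomials of degree at most $j_0$, consider the linear functional
$$q\longmapsto\sum_j\frac{(s/2)^j}{j!}q^{(2j)}(0).$$
It maps $\zeta^{2j}$ to $s^j(2j-1)!!$ and annihilates odd powers. By Markov's inequality, its norm is at most $\sqrt e$ with respect to the supremum norm on $[-j_0^2,j_0^2]$. By Hahn–Banach and the Riesz representation theorem, it is integration against a signed measure $\varrho$ on that interval, of total variation at most $2$.

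We may symmetrize $\varrho$ to make it even. It does not depend on $\xi$, and it satisfies $\int d\varrho=1$ and $\int\zeta^2d\varrho=s$. For typical $\xi$, the value $\Gamma(u,\Sigma+\delta\Sigma)$ thus differs negligibly from
$$\Omega(\xi):=\int\Gamma(u+\zeta\xi,\Sigma')\,\varrho(d\zeta).$$
By (2), atypical $\xi$ contribute negligibly to the first two moments of $\Omega(\xi)-\Gamma(u,\Sigma)$. It remains to bound the mean and variance of $\Omega$.

*Mean.* Averaging over $\xi$ gives
$$\mathbb E\,\Omega(\xi)=\int\Gamma\big(u,\Sigma+(\zeta^2-s)P\big)\,\varrho(d\zeta).$$
All these points are regular by Lemma 5. Expand to second order around $\Sigma$. The linear term vanishes because $\int(\zeta^2-s)\,d\varrho=0$. By Lemma 4(a) and (c), the remainder is $\lesssim k^{-2}$ for $Hw$ and $\lesssim d^{1/4}k^{-2}$ for $b$.

*Variance.* The function $\Omega$ is even, so its Hermite expansion has no component of degree one. A component of degree $j\ge2$ contributes $j(j-1)$ times its variance to the expected squared Hessian in standard Gaussian coordinates. Hence
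$$\mathbb E\|\Omega-\mathbb E\Omega\|^2\le\tfrac12\,\mathbb E\|\partial_{\xi'}\partial_{\xi''}\Omega(\xi)\|^2,$$
where $\xi',\xi''$ are independent copies of $\xi$.

For typical $\xi$, every point $(u+\zeta\xi,\Sigma')$ in the integral is regular. So Lemma 4(d) bounds the right side by $\lesssim k^{-2}$. Since $w^\top\mathbb E(\delta H)^2w=\mathbb E\|\delta H\,w\|^2$ and $w$ was arbitrary, the lemma follows. $\square$

### C.4 The Potential

**Lemma 7.** *Fix a valid state, and write $|U|=\|UC^{1/2}\|_F$. Let $W$ and $\Delta$ be symmetric, with norms at most $1/(10\lambda)$. Set*
$$Y'=(I+W)^{1/2}(H_0+\Delta)(I+W)^{1/2}-I.$$
*Then $\|Y'-Y\|\le1/\lambda$, and*
$$\operatorname{tr}\cosh(\lambda Y')\le\Psi+\lambda\langle S,\Delta\rangle+\lambda\langle SH_0,W\rangle+O(\lambda^2)\big(|W|^2+|\Delta|^2\big).$$

*Proof.* Write $(I+W)^{1/2}=I+W_1$. Then $W_1=\frac12W+WMW$ with $\|M\|\le1$, and $|W_1|\le|W|$. With $\tilde H=H_0+\Delta$,
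$$U:=Y'-Y=\Delta+W_1\tilde H+\tilde HW_1+W_1\tilde HW_1.$$
This gives $\|U\|\le1/\lambda$. Since $H_0$ commutes with $C$, it also gives $|U|=O(|W|+|\Delta|)$.

The matrices $S$ and $SH_0$ commute with $C$ and lie between $-2C$ and $2C$. So pairing either of them with $U_1M'U_2$ gives at most $2\|M'\||U_1||U_2|$ in absolute value, for symmetric $U_1,U_2$. Therefore
$$\langle S,U\rangle=\langle S,\Delta\rangle+\langle SH_0,W\rangle+O(|W|^2+|\Delta|^2).$$

Finally, Golden–Thompson and the bound $e^{\pm\lambda U}\preceq I\pm\lambda U+\lambda^2U^2$ yield
$$\operatorname{tr}\cosh(\lambda Y')\le\Psi+\lambda\langle S,U\rangle+\lambda^2|U|^2.\qquad\square$$

### C.5 Bands and Scores

**Lemma 8.** *In a valid state, each matrix $P=q_{j,s}(Y)^2$ satisfies $\|P\|\operatorname{tr}P\le e\nu^2$. On $[-\frac12,\frac12]$, each $q_{j,s}$ is within a negligible amount of a polynomial of degree $O(\lambda^2)$.*

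*Moreover, except with negligible probability, the score of a candidate with deviation $Y'$ lies between $\operatorname{tr}p(Y')$ and $\operatorname{tr}p(Y')+4\rho^2\|p(Y')\|_F$.*

*Proof.* Write $q_{j,s}(x)^2=\frac12e^{s\lambda x}\pi_j(x)$. Here $\pi_j(x)$ is the probability of $j$ successes in $m$ trials with success probability $a(x)=(1-\sin2x)/2$. Hoeffding's inequality gives $\pi_j(x)\le e^{-2m(a(x)-j/m)^2}$.

On $[-\frac12,\frac12]$ we have $|a'|\ge1/2$, so
$$\pi_j(x)\pi_j(x')\le e^{-m(a(x)-a(x'))^2}\le e^{-\lambda^2(x-x')^2/4}.$$
Therefore
$$q_{j,s}(x)^2q_{j,s}(x')^2\le\tfrac14e^{2s\lambda x'}e^{\lambda|x-x'|-\lambda^2(x-x')^2/4}\le e\cosh^2(\lambda x').$$
Sum over the eigenvalues $x'$ of $Y$ and maximize over $x$. This proves the first claim.

The function $q_{j,s}$ is entire and is bounded by $e^{O(\lambda^2)}$ on the unit disc. Cauchy's estimates give the polynomial approximation.

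For the scores, apply the quadratic form inequality to the $O(L/\rho^4)$ samples. Except with negligible probability, the first average is within $\rho^2\|p(Y')\|_F$ of $\operatorname{tr}p(Y')$, and the second is within a factor $2$ of $\|p(Y')\|_F^2$. These two estimates give the stated interval. $\square$
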